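# An $M\log(N_u/M)$ Independence Threshold for Tracking Symmetric Markov Sources over Reliable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriouile and Assaad schedule $N_u$ symmetric Markov sources on $M$ channels to minimize the Mean Age of Incorrect Information (MAoII), which they define as the mean time since a source last took the value now held by the monitor. Their Whittle's index policy schedules without reading the contents of the packets. We ask how much can be gained by reading them when the sources form a joint Markov chain in which only every $k$ sources are known to be independent. Let $\alpha=M/N_u$. For reliable channels, the largest possible ratio of the best content-blind cost to the optimal cost lies between $c\,\alpha^{-2}e^{-3ek/M}$ and $C(1+\alpha^{-2}e^{-k/(3M)})$, for absolute constants $c,C>0$. As $\alpha\to0$, this ratio diverges if $k\le\frac15M\ln(1/\alpha)$ and tends to one if $k\ge7M\ln(1/\alpha)$. The upper bound covers all schedulers and estimators, and has a version for unreliable channels. The construction uses heterogeneous sources and packets of $O(\log^2N_u)$ bits. For a smaller range of $k$, a gain of order $\alpha^{-2}$ occurs even with identical binary sources.

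## I. Introduction

A monitor that tracks many remote processes over a few channels must choose, in each slot, which ones to poll. The Age of Information [1] measures how old its samples are. The Age of Incorrect Information [2] charges it only for the time during which they are wrong.

Kriouile and Assaad [3] studied the case in which the scheduler does not see the sources before polling them. For symmetric Markov sources, they expressed the MAoII as a function of the age of the last sample and derived Whittle's index in closed form. Their computation uses only the law of each individual source. The resulting policy is *content-blind*: its schedule depends on when packets arrived, but not on the values they carried. For independent sources this restriction costs nothing.

Later work treats general Markov sources, either alone [4] or mutually independent [5]. Cosandal, Ulukus and Akar [6] consider a joint Markov source and evaluate model predictive control numerically. Ramakanth, Tripathi and Modiano [7] show that age-based scheduling is nearly optimal for correlated Gaussian random walks, up to a factor that depends on the covariance matrix. In their model, pairwise independence already implies full independence.

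The closest question has been asked for prophet inequalities. Abdallah and Wajc [8] study the price of ignoring the dependence among $k$-wise independent variables, using constructions with signalling variables. There, nearly full independence is needed to improve on a factor of two.

These works do not determine how much independence justifies content-blind scheduling. We show that the answer is of order $M\log(N_u/M)$, which can be far smaller than $N_u$. Our contributions, all for the sources and the metric of [3], are as follows.

- We prove a lower bound on the cost of every policy under $k$-wise independence (Theorem 1). If the channel success probabilities are bounded away from zero, $\alpha\to0$ and $k\ge7M\ln(1/\alpha)$, the optimum of [3] can be improved only by a factor $1+o(1)$.
- For reliable channels, we construct sources that match this bound up to constants in the exponent and in front (Theorem 2). In particular, with one channel and pairwise independent sources, every content-blind policy can be worse than optimal by a factor of order $N_u^2$.
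- We obtain a gain of order $\alpha^{-2}$ with identical binary sources and reliable channels when $k\ln(eN_u/k)\le\alpha M/4000$ (Theorem 3). For fixed $\alpha$, this allows $k$ to grow linearly in $N_u$.

The logarithm has a simple origin. A poll made $\ell\ge1$ slots after a transition shows a value created by that transition with probability at most $1/(e\ell)$. In $D$ slots, the monitor therefore collects on the order of $M\ln D$ such values, and it needs on the order of $k$ to notice any dependence. This takes $D=e^{\Theta(k/M)}$ slots, which is useful only if it is less than the round-robin period $1/\alpha$.

## II. System Model

### A. Network description

Source $i$ has $N_i\ge2$ states. In each slot it keeps its state with probability $p_i$ and moves to each other state with probability $r_i$, where $p_i\ge r_i>0$ as in [3]. Put
$$q_i=1-p_i=(N_i-1)r_i,\qquad \theta_i=N_ir_i\in(0,1].$$
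Its transition matrix $P_i$ can be described as follows. With probability $\theta_i$ the source *refreshes* to a uniform state, and otherwise it stays where it is.

**Definition 1.** Let $1\le k\le N_u$. A *$k$-wise independent coupling* is a transition matrix $\mathsf P$ on the product state space such that, under every row $\mathsf P(x,\cdot)$, coordinate $i$ has law $P_i(x_i,\cdot)$ and any $k$ coordinates are independent.

The vector $X(t)$ of source states is a Markov chain with such a matrix. Any $k$ sources, viewed as entire trajectories, are then independent chains with the prescribed laws.

The monitor knows $\mathsf P$ and $X(0)$. In each slot $t\ge1$ it polls at most $M=\alpha N_u$ users, where $1\le M\le N_u$. A poll of user $i$ succeeds with probability $\rho_i>0$, independently of everything else, and then delivers $X_i(t)$ at time $t+1$. Write $\rho=\min_i\rho_i$.

Let $g_i(t)$ be the last slot before $t$ with a successful poll of user $i$, or $0$ if there is none. The age of user $i$ is $a_i(t)=t-g_i(t)$.

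### B. Penalty function dynamics

Let $\hat X_i(t)$ be the monitor's estimate. Following [3], the penalty is
$$A_i(t)=t-\max\{s\le t: X_i(s)=\hat X_i(t)\},\qquad \max\emptyset=0.$$
This compares past states with the current estimate, whereas [2] compares them with past estimates. The estimator of [3] holds the last sample, so that $\hat X_i(t)=X_i(g_i(t))$. Our lower bound allows any estimator.

### C. Metric evolution

The MAoII of [3] at age $j$ can be written as
$$b_i(j)=\sum_{s=1}^{j}\big[(1-r_i)^s-(1-\theta_i)^s\big].$$

**Lemma 1.**

(a) Let source $i$ run for $j$ slots from state $x$, and fix an estimate $\hat x$. The final penalty satisfies $\mathbb E\min(A_i,j)\ge b_i(j)$, with equality if $\hat x=x$.

(b) The function $b_i(j)$ is nondecreasing, $b_i(j)/j^2$ is nonincreasing, and
$$\tfrac12q_i(1-\theta_i)^{j-1}j^2\le b_i(j)\le\min(j,\,q_ij^2).$$

*Proof.* See Appendix A. ∎

The estimate $\hat X_i(t)$ is chosen without seeing the transition into time $t$, and no entry of $P_i$ exceeds $p_i$. Hence every policy satisfies
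$$\mathbb EA_i(t)\ge q_i=b_i(1).\tag{1}$$

## III. Problem Formulation

A policy is a causal, possibly randomized, rule for choosing polls and estimates. Its cost is
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^{N_u}\mathbb EA_i(t).$$
Let $C^*$ be the infimum of this cost over all policies.

A policy is *content-blind* if it holds the last sample and chooses its polls without using the received values. Let $C^{\rm bl}$ be the infimum over these policies. By Lemma 1(a), they satisfy $\mathbb EA_i(t)=\mathbb Eb_i(a_i(t))$ under every coupling. Thus $C^{\rm bl}$ is the optimal value of the scheduling problem in [3], and Whittle's index policy (WIP) satisfies
$$C^*\le C^{\rm bl}\le C^{\rm WIP}.$$
The second gap does not depend on the coupling, and we do not study it. Any improvement over $C^{\rm bl}$ is also an improvement over WIP.

Our object is
$$\Gamma(N_u,M,k)=\sup\frac{C^{\rm bl}}{C^*},$$
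where the supremum is over all source parameters and all $k$-wise independent couplings, with $\rho=1$.

## IV. A Lower Bound for All Policies

The argument has three steps.

1. The dependence within one transition is almost invisible for $D$ slots.
2. Consequently, every policy pays almost $b_i(\min(a_i(t),D))$ for user $i$.
3. A content-blind policy can almost achieve this truncated cost when $D$ is large.

### A. Observing one transition

Let $\xi$ be a random vector with finite range, and let $x$ be a fixed vector with $\Pr(\xi_i\ne x_i)=q_i$. In each of finitely many rounds, an observer may adaptively query one coordinate that it has not queried before. A query of $i$ in round $j$ returns $\xi_i$ with probability $s_{ji}$ and an erasure otherwise, using an independent coin. Put
$$\lambda=\sum_j\max_i s_{ji}q_i.$$

**Lemma 2.** Suppose that $\xi$ is $d$-wise independent, with $d\ge6e\lambda$. Replacing $\xi$ by a fully independent vector with the same marginals changes the law of the observer's transcript by at most $3^{-d}$ in total variation.

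*Proof.* See Appendix B. ∎

The number of queries may be much larger than $d$. The proof adapts the inclusion–exclusion argument of Even et al. [9] to an adaptive observer.

### B. Truncated cost

Define
$$h(D)=\sum_{\ell=0}^{D-1}\max_i\theta_i(1-\theta_i)^\ell.$$

**Proposition 1.** If $k-1\ge6eMh(D)$, then for every policy, user $i$ and time $t$,
$$\mathbb E\,b_i(\min(a_i(t),D))\le(1+15D^33^{-k})\,\mathbb EA_i(t).$$

*Proof.* See Appendix C. ∎

**Proposition 2.** Let $D\ge1$ be an integer and let $\delta=1/(\alpha\rho D)$. The ages under any policy satisfy
$$C^{\rm bl}\le\big(1+135(\delta^{2/3}+\delta^2)\big)\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i\mathbb E\,b_i(\min(a_i(t),D)).$$

*Proof.* See Appendix D. ∎

### C. The bound

**Theorem 1.** There is an absolute constant $c_1$ such that every $k$-wise independent coupling satisfies
$$C^*\ge\frac{C^{\rm bl}}{1+c_1(y+y^{1/3})},\qquad y=\frac{e^{-k/(3M)}}{(\alpha\rho)^2}.$$
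If the $\theta_i$ take at most $K$ distinct values and $k\ge18KM$, the same bound holds with $y=3^{-k/2}/(\alpha\rho)^2$.

*Proof.* Take $D=\max(1,\lfloor e^{k/(6M)}/50\rfloor)$. We first show that
$$\mathbb E\,b_i(\min(a_i(t),D))\le(1+1/D)\,\mathbb EA_i(t).\tag{2}$$
For $D=1$ this follows from (1). For $D\ge2$, the inequality $\theta(1-\theta)^\ell\le1/(e\ell)$ gives
$$6eMh(D)\le6M(e+1+\ln D)\le k-6M(\ln50-e-1)\le k-1.$$
Also $15D^4\le e^{2k/3}\le3^k$, so Proposition 1 gives (2).

Combine (2) with Proposition 2. Since $1/D\le\min(1,\delta)$ and $\delta\le\delta^{2/3}+\delta^2$, we get
$$C^{\rm bl}\le\big(1+271(\delta^{2/3}+\delta^2)\big)C^*.$$
Finally, $D\ge e^{k/(6M)}/100$, so $\delta^2\le10^4y$.

With $K$ distinct values, $h(D)\le K$ for every $D$, so Proposition 1 always applies. Take $D=\lfloor3^{k/4}/2\rfloor$. Then (2) holds again, and $\delta^2\le16y$ for the second choice of $y$. ∎

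## V. Matching Constructions

Throughout this section $\rho=1$. Both constructions use the following bound on content-blind policies.

**Lemma 3.** If at least half of the sources are binary with a common flip probability $q\le\alpha/16$, then $C^{\rm bl}\ge qN_u/(136\alpha^2)$.

*Proof.* Let $j=\lceil1/(4\alpha)\rceil$. At any time $t\ge j$, at most $M(j-1)<N_u/4$ users have age below $j$. So at least $N_u/4$ of these binary sources have age at least $j$. They have $\theta=2q$, and hence $(1-\theta)^{j-1}\ge31/32$. By Lemma 1(b), each costs at least $q/(34\alpha^2)$. ∎

### A. Sources

Some users will carry shares of a short description of the other users' states. We use Shamir's secret sharing [10] in the packed form of Franklin and Yung [11]. The shares refresh at different rates, each matched to the delay after which it will be polled.

We need two known facts.

**Fact 1** (Jowhari, Sağlam and Tardos [12], with Newman's theorem [13] to remove shared randomness). For $n\ge2$, there is a randomized *sketch* of $x\in\{0,1\}^n$ of $O(\log^2n)$ bits with the following property. For every $x'\ne x$, a decoder given only the sketch and $x'$ returns an index where $x$ and $x'$ differ, with probability at least $0.99$.

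**Fact 2** (Jogdeo and Samuels [14]). If a sum of independent Bernoulli variables has mean at least an integer $n$, then it is at least $n$ with probability at least $1/2$.

Put
$$d=k+2M,\qquad D=\big\lceil\exp\big(e(k/M+4)\big)\big\rceil,$$
and suppose that $MD\le N_u/2$. There are two kinds of users.

- **Signalling users.** At each level $\ell=0,\dots,D-1$ there are $M$ users with $\theta=1/(\ell+1)$. Their alphabet is a finite field $\mathbb F$.
- **Targets.** The remaining users are binary, with flip probability $q=\alpha/(16D)$. They are split into $M$ groups of size at most $1/\alpha$.

Choose $\mathbb F$ so that a sketch of a group fits in one element, $|\mathbb F|\ge MD+M$, and
$$\binom{MD}{d}|\mathbb F|^{-M}\le0.01.\tag{3}$$
We have $\binom{MD}{d}^{1/M}\le(eD)^{d/M}\le(eD)^{\ln D}$ and $D\le N_u$. Thus $O(\log^2N_u)$ bits per element suffice. Fix distinct field elements, one $\beta_j$ for each signalling user $j$ and one $\gamma_g$ for each group $g$.

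The transition into time $t$ is as follows.

1. The targets flip independently.
2. A new sketch $\sigma_g$ of the new state of each group $g$ is drawn.
3. A polynomial $f_t$ of degree below $d$ is drawn uniformly, subject to $f_t(\gamma_g)=\sigma_g$ for all $g$.
4. Each signalling user $j$ independently refreshes to $f_t(\beta_j)$ with probability $\theta_j$.

Given the targets, the sketches and the refresh coins, any $d-M=k+M$ of the values $f_t(\beta_j)$ are independent and uniform, by interpolation. Hence this is a $k$-wise independent coupling.

### B. Scheduling policy

Frame $m$ has $D+1$ slots and starts at $u_m=(D+1)m$. Frame $0$ is idle. The monitor always holds the last sample.

**Algorithm 1** (frame $m\ge1$).

1. For $0\le\ell<D$, poll the users of level $\ell$ in slot $u_m+\ell$.
2. Search for a polynomial of degree below $d$ that agrees, at the points $\beta_j$, with all $M$ samples of level $0$ and with at least $d+M$ other samples of this frame. If there is none, skip step 3.
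3. Read the sketches from this polynomial. For each group, decode its sketch against the current estimates, and poll the returned target in slot $u_m+D$.

**Proposition 3.** The cost of Algorithm 1 is at most $3MD^2$.

*Proof.* See Appendix E. ∎

**Theorem 2.** There is an absolute constant $c_2>0$ with the following property. For all $N_u\ge2$ and $1\le M,k\le N_u$, there is a $k$-wise independent coupling, with reliable channels and states of $O(\log^2N_u)$ bits, for which
$$\frac{C^{\rm WIP}}{C^*}\ge\frac{C^{\rm bl}}{C^*}\ge c_2\,\alpha^{-2}e^{-3ek/M}.$$

*Proof.* We have $D\le2e^{4e}e^{ek/M}$. If $MD>N_u/2$, then $\alpha^{-2}e^{-3ek/M}\le16e^{8e}$, and independent binary sources suffice. Otherwise use the construction above. Lemma 3 gives $C^{\rm bl}\ge M/(2176\alpha^2D)$, so Proposition 3 gives $C^{\rm bl}/C^*\ge1/(6528\alpha^2D^3)$. ∎

Theorems 1 and 2 together locate the threshold.

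**Corollary 1.** Along any sequence of parameters with $\alpha\to0$:

- $\Gamma=\Theta(\alpha^{-2})$ if $k=O(M)$;
- $\Gamma\to\infty$ if $k\le\frac15M\ln(1/\alpha)$;
- $\Gamma\to1$ if $k\ge7M\ln(1/\alpha)$.

### C. Identical binary sources

With many channels, the largest order of gain needs neither heterogeneity nor large alphabets.

**Theorem 3.** Suppose that $1\le k\le N_u$ and $k\ln(eN_u/k)\le\alpha M/4000$. There is a $k$-wise independent coupling of identical binary sources, with reliable channels and flip vectors that are i.i.d. over time, such that
$$\frac{C^{\rm bl}}{C^*}\ge\frac1{544\,\alpha^2}.$$

*Proof.* See Appendix F. ∎

## VI. Conclusion

We determined how far the optimum of [3] can be improved when its sources are only $k$-wise independent. Over reliable channels, the worst-case gain has order $(N_u/M)^2$ for $k=O(M)$, decays exponentially in $k/M$, and disappears at $k=\Theta(M\log(N_u/M))$.

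These are scaling results. The constants are not optimized, the two exponents do not coincide, and the search in Algorithm 1 is not claimed to be efficient. Whether the logarithm in the threshold is needed for bounded alphabets remains open.

## Appendix A: Proof of Lemma 1

Drop the index $i$. After $s$ steps from $x$, the most likely state is $x$. Hence
$$\Pr(X(s)\ne\hat x)\ge\Big(1-\frac1N\Big)\big(1-(1-\theta)^s\big)=q\sum_{u=0}^{s-1}(1-\theta)^u,$$
with equality if $\hat x=x$.

For $0\le v<j$, the event $A>v$ says that the source avoids $\hat x$ at times $j-v,\dots,j$. Its probability is $\Pr(X(j-v)\ne\hat x)(1-r)^v$. Summing over $v$ gives
$$\mathbb E\min(A,j)\ge q\sum_{\substack{u,v\ge0\\u+v<j}}(1-\theta)^u(1-r)^v=b(j),$$
where the last step uses $(1-r)-(1-\theta)=q$. This proves (a).

For (b), write $b(j)=\sum_{s=1}^js\,w_s$, where $w_s=\int_{1-\theta}^{1-r}z^{s-1}\,dz$. The sequence $w_s$ is nonincreasing and lies between $q(1-\theta)^{s-1}$ and $q$. This shows that $b$ is nondecreasing and gives the two quadratic bounds. The bound $b(j)\le j$ is immediate from the definition. Finally, $2b(j)/(j(j+1))$ is a weighted running average of the $w_s$, so it is nonincreasing. Hence so is $b(j)/j^2$. ∎

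## Appendix B: Proof of Lemma 2

By conditioning on its randomness, assume that the observer is deterministic. A transcript $\tau$ specifies a set $J$ of coordinates revealed with values $y_i\ne x_i$, a set $U$ of coordinates revealed with values $x_i$, and some erasures. Let $\kappa(\tau)$ be the product of $s_{ji}$ over the answered queries and of $1-s_{ji}$ over the erased ones. Then
$$\Pr(\tau)=\kappa(\tau)\Pr(\xi_J=y_J,\ \xi_U=x_U).$$
Write $\Pr^0$ for the fully independent case and put $z=3e$. We claim that
$$\Pr{}^0(\tau)-\Pr(\tau)\le z^{-d}\kappa(\tau)\prod_{i\in J}\big(z\Pr(\xi_i=y_i)\big)\prod_{i\in U}(1+zq_i).\tag{4}$$
If $|J|\ge d$, the right side is at least $\Pr^0(\tau)$, so (4) holds.

Otherwise let $n=d-|J|\ge1$. Under both laws, the event $\xi_J=y_J$ has probability $\prod_{i\in J}\Pr(\xi_i=y_i)$. Given this event, the events $\{\xi_i\ne x_i\}$ for $i\in U$ are $n$-wise independent with probabilities $q_i$.

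By the Bonferroni inequalities, the probability that none of them occurs lies between the inclusion–exclusion sums of orders $n-1$ and $n$. These two sums are the same under both laws, and they differ by
$$\sum_{S\subseteq U,\ |S|=n}\ \prod_{i\in S}q_i\le z^{-n}\prod_{i\in U}(1+zq_i).$$
This proves (4).

Apart from $z^{-d}$, the right side of (4) has one factor per query. For a query of $i$ in round $j$, the sum of that factor over all answers is
$$(1-s_{ji})+s_{ji}zq_i+s_{ji}(1+zq_i)=1+2zs_{ji}q_i.$$
Summing over transcripts, from the last round back to the first, we obtain
$$\sum_\tau\big(\Pr{}^0(\tau)-\Pr(\tau)\big)^+\le z^{-d}e^{2z\lambda}\le3^{-d}.\qquad∎$$

## Appendix C: Proof of Proposition 1

Let $t_0=\max(0,t-D)$. Condition on $X(0),\dots,X(t_0)$, on all channel outcomes and on the policy's randomness. Let $\omega$ be the path of source $i$ on $[t_0,t]$, and let $\tau$ be the list of samples received by time $t$.

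Write $\Pr^0$ for the law under which the same policy is used but all transitions after $t_0$ are fully independent. The path $\omega$ has the same law under $\Pr$ and $\Pr^0$.

**Step 1: given $\omega$, the two laws of $\tau$ are within $\eta=D3^{1-k}$ in total variation.**

For $t_0\le u\le t$, let hybrid $u$ use $\mathsf P$ up to time $u$ and independent transitions afterwards. In every hybrid, the $i$th marginal of each transition is $P_i$, whatever the other coordinates are. Conditioning on $\omega$ therefore amounts to conditioning each transition separately on its $i$th coordinate.

Given $\omega$, hybrids $u-1$ and $u$ agree up to time $u-1$. Condition on that history too. The vector $\xi=(X_j(u))_{j\ne i}$ is fully independent in hybrid $u-1$ and $(k-1)$-wise independent in hybrid $u$. Its marginals are $P_j(X_j(u-1),\cdot)$ in both. After time $u$, the sources evolve independently in both.

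Suppose that the first successful poll of $j\ne i$ from slot $u$ onwards occurs in slot $u+\ell$. With probability $(1-\theta_j)^\ell$ there has been no refresh since time $u$, and the sample is $\xi_j$. Otherwise the sample is an independent uniform state, which can be generated from an erasure. Later samples of $j$ can be generated from this one by the Markov property.

Thus an observer as in Lemma 2 can generate $\tau$, using $M$ rounds for each $\ell<D$. Since $q_j\le\theta_j$, it has $\lambda\le Mh(D)$. Lemma 2 with $d=k-1$ bounds the distance between consecutive hybrids by $3^{1-k}$. Summing over at most $D$ steps proves the claim.

**Step 2: the cost under $\Pr^0$.**

Let $m=\min(a_i(t),D)$, which is determined by $\tau$ and satisfies $t-m\ge t_0$. Define
$$Y=\begin{cases}\min(A_i(t),m,2q_iD^2)&\text{if $X_i$ is constant on }[t-m,t],\\ \min(A_i(t),m)&\text{otherwise.}\end{cases}$$
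This is a function of $(\tau,\omega)$. The extra cap will make the error in Step 3 proportional to $q_i$.

No sample in $\tau$ was taken from source $i$ after time $t-m$. Under $\Pr^0$, given $\tau$ and $X_i(t-m)$, this source therefore evolves on $[t-m,t]$ with matrix $P_i$. There are two cases.

- If $\hat X_i(t)=X_i(t-m)$ or $2q_iD^2\ge m$, the cap has no effect. Lemma 1(a) shows that the conditional mean of $Y$ is at least $b_i(m)$.
- Otherwise $q_iD<1/2$, so the source is constant on $[t-m,t]$ with probability at least $1/2$. In that event $Y=2q_iD^2$. The conditional mean is then at least $q_iD^2\ge b_i(m)$.

Hence $\mathbb E^0[Y-b_i(m)]\ge0$.

**Step 3: comparison.**

If $\omega$ is constant, then $Y-b_i(m)\in[-q_iD^2,\,2q_iD^2]$. The path is nonconstant with probability at most $q_iD$, and then $Y-b_i(m)\in[-D,D]$. Steps 1 and 2 give
$$\mathbb E[Y-b_i(m)]\ge-\eta\,(3q_iD^2+q_iD\cdot2D)=-15D^33^{-k}q_i.$$
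Remove the initial conditioning, and use $Y\le A_i(t)$ and (1). ∎

## Appendix D: Proof of Proposition 2

A content-blind scheduler can run the given policy on a privately simulated copy of the sources, using the real channel outcomes. This reproduces the law of the ages. We add round-robin slots to this schedule.

Fix an integer $L\ge1$ and draw $R$ uniformly modulo $L$. Immediately before each original slot $v\equiv R\pmod L$, insert an extra slot in which the simulation is paused. The extra slots cycle through a partition of the users into $\lceil1/\alpha\rceil$ sets of size at most $M$. Their outcomes are hidden from the simulation. The simulated run is thus independent of $R$ and of these outcomes.

Each user receives an extra poll every $(L+1)\lceil1/\alpha\rceil\le4L/\alpha$ slots. Let $G$ be the time since its last successful extra poll, or since time $0$ if there is none. Given $R$, this time is stochastically at most $4L/\alpha$ times a geometric variable with parameter $\rho$. Hence
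$$\mathbb E[G^2\mid R]\le\frac{32L^2}{(\alpha\rho)^2}=32L^2\delta^2D^2.$$

Charge to original slot $v$ the cost of user $i$ in that slot and in the extra slot just before it, if there is one. Condition on the simulated age $a=a_i(v)$.

**Case $a\le D$.** Let $\nu$ count the extra slots between original slots $v-a$ and $v$. Then $\nu\le a$ and $\mathbb E\nu=a/L$. The real age is at most $a+\nu$, and Lemma 1(b) gives
$$b_i(a+\nu)\le(1+\nu/a)^2b_i(a)\le(1+3\nu/a)b_i(a).$$
The extra slot is present with probability $1/L$ and costs at most $b_i(2a)\le4b_i(a)$. The expected charge is at most $(1+7/L)b_i(a)$.

**Case $a>D$.** The real age is at most $G$, and $b_i(G)\le(1+G^2/D^2)b_i(D)$. The expected charge is at most $(1+1/L)(1+32L^2\delta^2)b_i(D)$.

In both cases the expected charge is at most
$$(1+7/L+64L^2\delta^2)\,b_i(\min(a,D)).$$
The first $T$ real slots are all charged to the first $T$ original slots. Taking $L=\lceil\delta^{-2/3}\rceil$, so that $L^2\le2\delta^{-4/3}+2$, completes the proof. ∎

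## Appendix E: Proof of Proposition 3

**Step 1: recovering the polynomial.**

Fix a frame $m\ge1$ and write $f=f_{u_m}$. Condition on the entire trajectories of the targets and on everything before time $u_m$.

Call a user of level $\ell$ *fresh* if it refreshes at time $u_m$ and does not refresh in $(u_m,u_m+\ell]$. A fresh user $j$ reports $f(\beta_j)$. Users are fresh independently, with probabilities
$$\frac1{\ell+1}\Big(1-\frac1{\ell+1}\Big)^\ell\ge\frac1{e(\ell+1)},$$
and those of level $0$ are always fresh. The expected number of fresh users is at least $(M/e)\ln D\ge k+4M=d+2M$. By Fact 2, $f$ passes the test in Algorithm 1 with probability at least $1/2$.

Suppose that some $\tilde f\ne f$ passes. The two polynomials agree at fewer than $d$ points, and $M$ of these belong to level $0$. Among $d+M$ other samples matched by $\tilde f$, more than $2M$ are therefore not fresh. So there is a set $I$ of $d$ users of positive level, at most $d-2M=k$ of them fresh, whose interpolating polynomial matches all samples of level $0$.

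Condition further on all sketches, all refresh coins and all polynomials other than $f$. This fixes the samples that are not fresh. Fix a set $I$ of $d$ users of positive level with at most $k$ fresh members. Its fresh samples and the samples of level $0$ are at most $k+M$ values of $f$, so they are independent and uniform. The polynomial interpolated from $I$ thus matches level $0$ with probability $|\mathbb F|^{-M}$.

By (3), a wrong polynomial passes with probability at most $0.01$. The monitor therefore recovers $f$ with probability at least $0.49$.

**Step 2: the wrong estimates in one group.**

Fix a group. Let $Q_m$ be its number of wrong estimates at time $u_m$, so that $Q_0=0$. Let $J_m$ be its number of flips in $(u_m,u_{m+1}]$. The $J_m$ are independent binomial variables with mean at most $(D+1)q/\alpha\le1/8$. Hence $\mathbb E2^{J_m}\le e^{1/8}$.

Put $S_m=1$ if $Q_m=0$, or if the group's poll in frame $m$ goes to a target that was wrong at time $u_m$. Otherwise put $S_m=0$. Given the target trajectories and the history before $u_m$, Step 1 and Fact 1 show that $S_m=1$ with probability at least $0.48$. The conditional mean of $2^{-S_m}$ is thus at most $0.76$.

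A target that is wrong at time $u_{m+1}$ either flipped in $(u_m,u_{m+1}]$, or was wrong at $u_m$ and was not polled. Therefore
$$Q_{m+1}\le Q_m-S_m\mathbf 1\{Q_m>0\}+J_m.$$
Let $B_m=m-\max\{m'\le m:Q_{m'}=0\}$. On the event $B_m=j\ge1$,
$$Q_m\le\sum_{n=m-j}^{m-1}J_n-\sum_{n=m-j+1}^{m-1}S_n.$$
Conditioning first on the target trajectories gives
$$\mathbb E\big[2^{Q_m}\mathbf 1\{B_m=j\}\big]\le e^{j/8}(0.76)^{j-1}\le2(0.9)^j.$$
The last bound also holds for $j=0$.

**Step 3: the cost.**

During frame $m$, at most $Q_m+J_m$ targets of the group are wrong. Each estimate was either correct at time $u_{m-B_m}$ or has been sampled since. So each penalty is at most $2D(B_m+1)$.

Since $J_m$ is independent of $(Q_m,B_m)$ and $Q_m+1/8\le2^{Q_m}$, the group's expected cost per slot is at most
$$2D\,\mathbb E\big[(B_m+1)2^{Q_m}\big]\le4D\sum_{j\ge0}(j+1)(0.9)^j=400D.$$
Each of the $MD$ signalling users has age, and hence penalty, at most $2D$. The total cost is at most $400MD+2MD^2\le3MD^2$, because $D\ge e^{4e}>400$. ∎

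## Appendix F: Proof of Theorem 3

We use linear forms in a common seed, a standard source of limited independence [15]. Choose a power of two $F$ with $16/\alpha\le F<32/\alpha$, and put
$$q=1/F,\qquad d=k+\Big\lceil\log_F\Big(4\binom{N_u}{k}\Big)\Big\rceil.$$
Let $\Lambda=\ln(eN_u/k)\ge1$. The hypothesis gives $\alpha M\ge4000$ and $1/\alpha\le N_u/k$, so $\ln F\le3.5\Lambda$. Consequently,
$$d\ln F\le(k+1)\ln F+\ln4+k\Lambda\le10k\Lambda\le\alpha M/400.\tag{5}$$

Draw independent uniform pairs $(v_i,w_i)\in\mathbb F_F^d\times\mathbb F_F$. For a seed $s\in\mathbb F_F^d$, set
$$Z_i(s)=\mathbf 1\{\langle v_i,s\rangle=w_i\}.$$
Fix a set $I$ of $\lfloor M/2\rfloor$ users. We need three properties.

1. *Any $k$ of the $v_i$ are linearly independent.* This fails with probability at most $\binom{N_u}{k}F^{k-d}\le1/4$.
2. *The vector $(Z_i(s))_{i\in I}$ determines $s$.* For $s\ne s'$, each coordinate separates the two seeds with probability $2q(1-q)\ge q$, independently. By (5), the failure probability is at most $F^{2d}e^{-\alpha M/96}\le e^{-20}$.
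3. *Every seed satisfies $\sum_iZ_i(s)\le M/2$.* For fixed $s$, this sum is binomial with mean at most $M/16$. Markov's inequality applied to $2^{\sum_iZ_i(s)}$ bounds the failure probability by $F^de^{M/16}2^{-M/2}\le e^{-20}$.

Fix pairs with all three properties. At each time, draw an independent uniform seed $s$ and flip the sources with $Z_i(s)=1$. By property 1, this is a $k$-wise independent coupling with flip probability $q\le\alpha/16$.

In slot $t$, the monitor polls $I$ and every user that flipped at time $t-1$. It knows these users by property 2, since it has the states of $I$ at times $t-2$ and $t-1$. By property 3, it uses at most $M$ polls. It holds the last sample.

A user that flips at a time $u\le t-2$ is polled in slot $u+1\le t-1$. Hence $\hat X_i(t)$ equals $X_i(t-2)$ or $X_i(t-1)$. It follows that $A_i(t)\le2$, and that $A_i(t)=0$ unless source $i$ flips at time $t-1$ or $t$.

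Thus $C^*\le4qN_u$, while Lemma 3 gives $C^{\rm bl}\ge qN_u/(136\alpha^2)$. ∎
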